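# THE MIXED PROBLEMS OF ELASTICITY AND STOKES FLOW IN LIPSCHITZ DOMAINS WITH A $C^1$ CUT: A REGULARITY EXPONENT INDEPENDENT OF THE LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, with arbitrary Lipschitz constant, which is clamped on a portion $\Gamma_1$ of its boundary and loaded on the remaining portion $\Gamma_2$. We assume that, in local graph coordinates, the two portions are separated by a vertical cylinder of class $C^1$. For square integrable loads, we prove that the displacement of a homogeneous isotropic elastic body with nonnegative Poisson ratio belongs to $H^{1+s}(\Omega)$ for every $s<s_0=\frac1\pi\arctan\kappa^{-1/2}$, where $\kappa$ is Kolosov's constant. The estimate is uniform in the incompressible limit. For the Stokes system it gives $H^r(\Omega)$ for every $r<5/4$, and the number $5/4$ cannot be increased.

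The exponent $s_0$ exceeds $1/6$ exactly when the Poisson ratio is positive. For such compressible materials, in three-dimensional domains of the above class with connected boundary, we deduce that the $L^p$ mixed problem is uniquely solvable for $p$ in an explicit interval around $6/5$. For heat conduction and compressible elasticity we also obtain rates for the double convergence of finite element Robin approximations of distributed optimal control problems, with no regularity hypothesis on the states.

## I. Introduction

Error estimates for mixed elliptic optimal control problems depend on the Sobolev regularity of the state. The aim of this paper is to prove an explicit amount of regularity on rough domains, by a method which applies to systems.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_1\subset\Gamma$ be relatively open and let $\Gamma_2=\Gamma\setminus\Gamma_1$, both nonempty. The interface is $\Lambda=\overline{\Gamma_1}\cap\Gamma_2$. We assume throughout:

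**(H)** Near each point of $\Lambda$ there are orthonormal coordinates $x=(x',x_n)=(x_1,x'',x_n)$ in which
$$\Omega=\{x_n>\psi(x')\},\qquad \Gamma_1=\Gamma\cap\{x_1>\eta(x'')\},$$
where $\psi$ is Lipschitz and $\eta$ is of class $C^1$ (a constant if $n=2$).

There is no restriction on the Lipschitz constant of $\psi$, or on the angle between $\Gamma_1$ and $\Gamma_2$. The interface itself need only be Lipschitz. We study the problems

$$-\operatorname{div}\sigma(u)=g\ \text{ in }\Omega;\qquad u=b\ \text{ on }\Gamma_1;\qquad -\sigma(u)\nu=q\ \text{ on }\Gamma_2, \tag{1}$$

$$-\operatorname{div}\sigma(u)=g\ \text{ in }\Omega;\qquad -\sigma(u)\nu=\alpha(u-b)\ \text{ on }\Gamma_1;\qquad -\sigma(u)\nu=q\ \text{ on }\Gamma_2. \tag{2}$$

Here $b$ is constant unless otherwise stated. With $e(u)=\frac12(\nabla u+\nabla u^T)$ and the shear modulus normalized to one, the three models are:

| Model | $\sigma(u)$ | $\kappa$ |
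|---|---|---|
| heat conduction ($u$ scalar) | $\nabla u$ | $1$ |
| elasticity, $0\le\lambda<\infty$ | $2e(u)+\lambda(\operatorname{div}u)I$ | $(\lambda+3)/(\lambda+1)$ |
| Stokes flow, $\operatorname{div}u=0$, pressure $\varpi$ | $2e(u)-\varpi I$ | $1$ |

The Poisson ratio is $\lambda/(2\lambda+2)$. We put

$$s_0=\frac1\pi\arctan\frac1{\sqrt\kappa}\ \in\ \Big[\frac16,\frac14\Big]. \tag{3}$$

Let $V=H^1(\Omega)$, $V_0=\{v\in V: v|_{\Gamma_1}=0\}$, $H=L^2(\Omega)$ and $Q=L^2(\Gamma_2)$, with scalar or vector values, and let

$$a(u,v)=\int_\Omega\sigma(u):\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}u\cdot v,\qquad \ell_g(v)=(g,v)_H-\int_{\Gamma_2}q\cdot v .$$

For $g\in H$ and $q\in Q$, the state $u_g\in b+V_0$ is defined by

$$a(u_g,v)=\ell_g(v),\qquad\forall v\in V_0. \tag{4}$$

For Stokes flow, the pressure in $L^2(\Omega)$ is an additional unknown.

For the first two models, let $V_h$ consist of the restrictions to $\Omega$ of the continuous piecewise linear functions on a shape-regular triangulation, of size $h\le1$, of a box containing $\overline\Omega$. The discrete state $u_{h\alpha g}\in V_h$ of (2) is defined by

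$$a_\alpha(u_{h\alpha g}-b,v_h)=\ell_g(v_h),\qquad\forall v_h\in V_h. \tag{5}$$

Given $M>0$ and $z_d\in H$, the distributed optimal control problems are

$$(P):\ \min_{g\in H}\ \tfrac12\|u_g-z_d\|_H^2+\tfrac M2\|g\|_H^2,\qquad (P_{h\alpha}):\ \min_{g\in H}\ \tfrac12\|u_{h\alpha g}-z_d\|_H^2+\tfrac M2\|g\|_H^2 .$$

Their optimal controls, states and adjoint states are denoted by $(g_{op},u_{op},p_{op})$ and $(g_{h\alpha},u_{h\alpha},p_{h\alpha})$.

For heat conduction, Gariboldi and Tarzia [11] studied the limit $\alpha\to\infty$, and Tarzia [27] the double limit $(h,\alpha)\to(0,\infty)$ on polygonal domains. No rate is given in [27] for the double limit, and the rates in $h$ assume that the states belong to $H^r(\Omega)$ for some $r>1$.

The admissible values of $r$ are well understood for smooth or piecewise smooth boundaries [9, 12, 16, 18, 23]. For elasticity in polygons and polyhedra they come from corner expansions [13, 20, 28], which are not available on a Lipschitz boundary. Creased Lipschitz domains, where $\Gamma_1$ and $\Gamma_2$ meet at an angle less than $\pi$, are treated in [3, 4]. Without such a condition, the general result for systems is $H^{1+s}$ regularity for an unspecified small $s$ [14].

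A related question is the solvability of (1) with boundary data in $L^p$, raised in [17, Problem 3.2.15]. For the Laplacian, Ott and Brown [21] solved it for $p$ close to $1$; see also [7, 8, 19]. They did the same for plane elasticity in [22], where the mixed problem for systems in higher dimensions is stated as an open question. These arguments use the Hölder continuity of weak solutions, for which there is no De Giorgi–Nash theorem in three-dimensional elasticity. We replace it by an explicit Sobolev exponent.

Let $d(x)=\operatorname{dist}(x,\Gamma)$. The nontangential maximal function is $F^*(y)=\sup\{|F(x)|:x\in\Omega,\ |x-y|<a_0d(x)\}$, where $a_0$ is a fixed large aperture. Our main result is the following.

**Theorem 1**

*Let $\Omega$ be a bounded Lipschitz domain satisfying (H).*

*(i) For each of the three models and every $0<s<s_0$,*

$$\|u_g-b\|_{H^{1+s}(\Omega)}+\|\sigma(u_g)\|_{H^s(\Omega)}\le C\big(\|g\|_H+\|q\|_Q\big). \tag{6}$$

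*The constant depends on $\lambda$ only through a lower bound for $s_0-s$. For every $s>1/4$ there is a domain satisfying (H) on which (6) fails. Thus $s_0$ cannot be increased for Stokes flow or heat conduction.*

*(ii) Consider elasticity with $0<\lambda<\infty$. Let $n=3$, let $\Gamma$ be connected, and let*

$$\frac4{3+2s_0}<p<\frac1{1-s_0}. \tag{7}$$

*This interval always contains $6/5$. For all $b\in W^{1,p}(\Gamma)$ and $q\in L^p(\Gamma_2)$, problem (1) with $g=0$ has exactly one solution with $(\nabla u)^*\in L^p(\Gamma)$, the boundary values being taken nontangentially a.e. Moreover,*

$$\|(\nabla u)^*\|_{L^p(\Gamma)}\le C\big(\|b\|_{W^{1,p}(\Gamma)}+\|q\|_{L^p(\Gamma_2)}\big). \tag{8}$$

*(iii) Consider heat conduction, or elasticity with a fixed $0\le\lambda<\infty$. Let $0<s<s_0$, $\alpha\ge1$ and $\varepsilon=\alpha^{-s}+h^s(1+\alpha h)^{1/2}$. Then, with $C$ independent of $h$ and $\alpha$,*

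$$\|g_{h\alpha}-g_{op}\|_H\le C\varepsilon^2,\qquad \|u_{h\alpha}-u_{op}\|_V+\|p_{h\alpha}-p_{op}\|_V\le C\varepsilon . \tag{9}$$

*On the diagonal $\alpha=1/h$, these errors are $O(h^{2s})$ and $O(h^s)$.*

Savaré [24] treated the pure Dirichlet and Neumann problems on Lipschitz domains by one-sided translations. The two conditions require translations in opposite directions. We use a fractional derivative in one direction over $\Gamma_1$ and in the opposite direction over $\Gamma_2$, and we join the two across the cut. Each derivative is coercive with constant $\cos\pi s$, a fact familiar from fractional diffusion [10]. Joining them costs at most $\sqrt\kappa\sin\pi s$, which leads to (3).

Part (ii) uses the theory of the pure problems [5, 6] and a Whitney decomposition around $\Lambda$, as in [21]. The idea of deriving restricted $L^p$ ranges for systems from local estimates appears in the work of Shen [26].

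In Section II we construct the test function. In Section III we prove the regularity of the states. In Section IV we solve the $L^p$ mixed problem, and in Section V we estimate the double convergence.

## II. One-Sided Fractional Derivatives and Properties

The proofs are written for elasticity. We put $Au=(\sqrt2\,e(u),\sqrt\lambda\operatorname{div}u)$, so that $a(u,v)=\int_\Omega Au\cdot Av$. For heat conduction, one replaces $e(u)$ and $Au$ by $\nabla u$, omits all corrections of the divergence, and uses even reflection in the flat case of Lemma 2. Stokes flow will be obtained by letting $\lambda\to\infty$. When $b$ is constant, we subtract it and take $b=0$.

We write $\|\cdot\|_O$ for the norm of $L^2(O)$ and $|\cdot|_{s,O}$ for the Gagliardo seminorm of $H^s(O)$. We set $\Omega(x,r)=\Omega\cap B(x,r)$ and $\Delta(x,r)=\Gamma\cap B(x,r)$. The space $\dot H^1(O)$ consists of the fields which are $H^1$ on bounded subsets of $O$ and have gradient in $L^2(O)$.

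We use three standard facts. First, by (H), the set $\Gamma_1\cap B(x,r)$ has measure at least $cr^{n-1}$ for $x\in\overline{\Gamma_1}$ and $r\le1$. For such $x$ and $r$, Poincaré's inequality reads

$$\|v\|_{\Omega(x,r)}\le C\big(r\|\nabla v\|_{\Omega(x,Cr)}+r^{1/2}\|v\|_{\Gamma_1\cap B(x,Cr)}\big). \tag{10}$$

Second, let $O$ be a bounded Lipschitz domain, $d_O=\operatorname{dist}(\cdot,\partial O)$ and $0<s<1/2$. Then

$$\|d_O^{-s}F\|_O\le C\|F\|_{H^s(O)},\qquad \|F\|_{H^s(O)}\le C\big(\|d_O^{1-s}\nabla F\|_O+\|F\|_O\big). \tag{11}$$

See [12, §1.4.4] and [15, §4]. The second inequality follows from the weighted Hardy inequality, on splitting the Gagliardo integral at $|x-y|=d_O(x)/2$.

Third, let $O$ be a Lipschitz epigraph, and take an open cone $\mathcal C$ with $\overline O+\mathcal C\subset O$. Let $\omega$ be smooth on the unit sphere, supported in $\mathcal C$, with integral one. Let $T$ be convolution with $\omega(y/|y|)\,y/|y|^n$, a version of Bogovskii's operator [2]. If $k\in L^2$ has compact support in $\overline O$, then

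$$\operatorname{div}Tk=k,\qquad Tk=0\ \text{ outside }\overline O. \tag{12}$$

The operator $\nabla T$ is a bounded Fourier multiplier. By density, every $k\in L^2(O)$ is the divergence of a field with zero trace whose gradient has norm at most $C\|k\|_O$.

Now let $\eta$ have Lipschitz constant $m$ on $\mathbb R^{n-2}$, and let $\Pi_\pm=\{\pm(x_1-\eta(x''))>0\}$. Korn's inequality $\|\nabla z\|\le C\|e(z)\|$ holds in $\dot H^1$ of a half-space. By perturbation it holds in $\dot H^1(\Pi_\pm)$ for $m\le m_0(n)$, which we assume. For $z\in\dot H^1(\Pi_+)$, let $Ez\in\dot H^1(\Pi_-)$ minimize $\|A\,\cdot\|_{\Pi_-}$ among the fields with the same trace as $z$. The operator $E$ is linear and commutes with the translations $\tau_tz(x)=z(x+te_n)$.

**Lemma 2**

*With $\kappa_m=\kappa(1+C_nm)$, where $C_n$ depends only on $n$, we have*

$$\|AEz\|_{\Pi_-}^2\le\kappa_m\|Az\|_{\Pi_+}^2,\qquad\forall z\in\dot H^1(\Pi_+). \tag{13}$$

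**Proof.** Suppose first that $\eta=0$. By density modulo constants, we may take $z$ smooth with bounded support. Apply the Fourier transform in the variables other than $t=x_1$. By homogeneity it suffices to treat a frequency $\xi$ with $|\xi|=1$.

Write $\hat z=\phi_1e_1+i\phi_2\xi+\phi_3$, where $\phi_3$ is orthogonal to $e_1$ and $\xi$. The energy density is

$$2|\phi_1'|^2+2|\phi_2|^2+|\phi_2'+\phi_1|^2+\lambda|\phi_1'-\phi_2|^2+|\phi_3'|^2+|\phi_3|^2 .$$

The least energy of $\phi_3$ is $|\phi_3(0)|^2$ on either half-line. With $y=\phi_1+\phi_2$ and $w=\phi_1-\phi_2$, the other terms equal

$$\tfrac12|y'+y|^2+\tfrac12|w'-w|^2+\tfrac{\lambda+1}4|(y'-y)+(w'+w)|^2. \tag{14}$$

Put $Y=y'-y$ and $W=w'+w$. The integral of (14) over $(0,\infty)$ is

$$|w(0)|^2-|y(0)|^2+\int_0^\infty\Big(\tfrac12|Y|^2+\tfrac12|W|^2+\tfrac{\lambda+1}4|Y+W|^2\Big)dt .$$

For given $y(0)$ and $w(0)$, the function $W\in L^2$ is arbitrary, and $Y\in L^2$ is subject only to $\int_0^\infty Ye^{-t}dt=-y(0)$. Minimizing in $W$ leaves the integrand $\frac12(1+\kappa^{-1})|Y|^2$. The least value of $\int|Y|^2$ is $2|y(0)|^2$. Since the change $t\to-t$ exchanges $y$ and $w$ in (14), the least energies are

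$$|w(0)|^2+\kappa^{-1}|y(0)|^2\ \text{ on }(0,\infty),\qquad |y(0)|^2+\kappa^{-1}|w(0)|^2\ \text{ on }(-\infty,0).$$

Their ratio is at most $\kappa$, which proves (13) for $\eta=0$.

In general, compose $z$ with the volume preserving map $x\mapsto x+\eta(x'')e_1$. The gradient of the new field differs from the transported gradient by at most $m\|\nabla z\|$ in $L^2$. By (12), we can add a field with zero trace, and gradient of norm at most $Cm\|\nabla z\|$, so that the new divergence equals the transported divergence. The term containing $\lambda$ is then unchanged. By Korn's inequality, the energy grows by a factor at most $1+Cm$. Apply the flat case, and return to $\Pi_-$ in the same way. □

Fix $0<s<1/4$ and $0<\delta<1$. For $\operatorname{Re}\zeta\ge0$ put

$$\Phi(\zeta)=\Big(\frac{1+\zeta}{1+\delta\zeta}\Big)^{2s}=\delta^{-2s}\Big(1-\frac{1-\delta}{1+\delta\zeta}\Big)^{2s}.$$

In the binomial series of the last expression, every coefficient after the first is negative. Each $(1+\delta\zeta)^{-j}$ is the Laplace transform of a probability measure, and $\Phi(0)=1$. Hence

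$$\Phi(\zeta)=1+\int_0^\infty(1-e^{-t\zeta})\,d\mu(t)$$

for a finite positive measure $\mu$. Since $\Phi(\zeta)\le(1+\zeta)^{2s}$ for $\zeta>0$, and $2s<1/2$, we have uniformly in $\delta$

$$\int t\,d\mu=\Phi'(0)\le1,\qquad \int t^{1/2}d\mu=c\int_0^\infty\big(\Phi(\zeta)-1\big)\zeta^{-3/2}d\zeta\le C. \tag{15}$$

We define the regularized one-sided derivatives

$$D_\pm z=z+\int_0^\infty(z-\tau_{\mp t}z)\,d\mu(t).$$

Thus $D_+z(x)$ uses only values at or below $x$, and $D_-z(x)$ only values at or above $x$. Their symbols in the variable $x_n$ are $\Phi(i\xi)$ and $\overline{\Phi(i\xi)}$, and $|\arg\Phi(i\xi)|\le\pi s$.

For a square integrable function $F$ on a union of vertical lines, let $\hat F$ be its unitary Fourier transform in $x_n$, and put

$$[F]^2=\iint|\Phi(i\xi)|\,|\hat F(x',\xi)|^2\,d\xi\,dx' .$$

This is finite because $\Phi$ is bounded. For real $F$ and $G$, Plancherel's theorem gives

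$$(F,D_\pm F)\ge\cos(\pi s)[F]^2,\qquad |(G,D_\pm F)|\le[G][F],\qquad |(G,(D_+-D_-)F)|\le2\sin(\pi s)[G][F]. \tag{16}$$

A *model pair* consists of a Lipschitz epigraph $\Omega=\{x_n>\psi(x')\}$ and the set $\Gamma_1=\partial\Omega\cap\Pi_+$. We also allow $\Gamma_1=\partial\Omega$ and $\Gamma_1=\emptyset$.

**Lemma 3**

*Let $(\Omega,\Gamma_1)$ be a model pair, and let $u\in\dot H^1(\Omega)$ vanish on $\Gamma_1$. There is $v\in\dot H^1(\Omega)$, vanishing on $\Gamma_1$, such that*

$$a(u,v)\ge\big(\cos\pi s-\sqrt{\kappa_m}\,\sin\pi s\big)\,[1_\Omega Au]^2, \tag{17}$$

$$\Big|\int_\Omega f\cdot Av\Big|\le C[1_\Omega f]\,[1_\Omega Au],\qquad\forall f\in L^2(\Omega), \tag{18}$$

$$\|v-u\|_\Omega+\|v-u\|_{\partial\Omega}\le C\big(\|\nabla u\|_\Omega+\|Au\|_\Omega\big). \tag{19}$$

*The constant depends only on $n$, $s$ and the Lipschitz constant of $\psi$.*

**Proof.** Extend $u|_{\Omega\cap\Pi_+}$ by zero to $\bar u\in\dot H^1(\Pi_+)$. Let $\tilde u\in\dot H^1(\mathbb R^n)$ equal $\bar u$ on $\Pi_+$ and $E\bar u$ on $\Pi_-$. Then $w=u-\tilde u\in\dot H^1(\Omega)$ vanishes on $\Omega\cap\Pi_+$. We take

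$$v=D_+\tilde u+D_-w\quad\text{in }\Omega. \tag{20}$$

The second term is well defined, because $\Omega$ contains the upward ray from each of its points. It vanishes on $\Omega\cap\Pi_+$. The first term vanishes on $\Pi_+\setminus\Omega$. Hence $v=0$ on $\Gamma_1$.

Let $F_\pm$ be the restrictions of $A\tilde u$ to $\Pi_\pm$, and let $G=1_\Omega Au$ on $\Pi_-$. Then $[1_\Omega Au]^2=[F_+]^2+[G]^2$. At points of $\Omega$, the operator $D_-$ uses only values in $\Omega$. Therefore

$$Av=D_+F_+\ \text{ on }\Omega\cap\Pi_+,\qquad Av=D_-G+(D_+-D_-)F_-\ \text{ on }\Omega\cap\Pi_- . \tag{21}$$

The map $Az\mapsto AEz$ is bounded on a closed subspace of $L^2(\Pi_+)$ which is invariant under every $\tau_t$, and it commutes with every $\tau_t$. By the spectral theorem it commutes with the multiplier $|\Phi(i\xi)|^{1/2}$. Thus (13) gives $[F_-]\le\sqrt{\kappa_m}\,[F_+]$.

Since $F_+$ and $G$ vanish outside $\Omega$, formulas (16) and (21) yield

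$$\begin{aligned}a(u,v)&=(F_+,D_+F_+)+(G,D_-G)+(G,(D_+-D_-)F_-)\\&\ge\cos(\pi s)\big([F_+]^2+[G]^2\big)-2\sqrt{\kappa_m}\,\sin(\pi s)[F_+][G].\end{aligned}$$

This proves (17). The same formulas give (18).

Integration along vertical lines bounds $z-\tau_tz$ by $|t|\,\|\partial_nz\|$ in $L^2(\Omega)$, and by $C|t|^{1/2}\|\partial_nz\|$ in $L^2(\partial\Omega)$. We apply this to $v-u=(D_+-I)\tilde u+(D_--I)w$. Then (15), Korn's inequality and (13) give (19).

If $\Gamma_1=\partial\Omega$, take $\tilde u=1_\Omega u$ and $w=0$. If $\Gamma_1=\emptyset$, take $\tilde u=0$ and $w=u$. The same proof applies, without the cross term. □

## III. Regularity of the System States

**Theorem 4**

*Consider heat conduction or elasticity, and let $0<s<s_0$. There are $K$, $r_0$ and $C$ with the following property. Let $x\in\Gamma$ and $r\le r_0$. Suppose that $u\in V_0$ satisfies $a(u,v)=\ell_g(v)$ for all $v\in V_0$ supported in $B(x,Kr)$. Then, for $F=\nabla u$ and for $F=\sigma(u)$,*

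$$r^s\big(|F|_{s,\Omega(x,r)}+\|d^{-s}F\|_{\Omega(x,r)}\big)\le CN, \tag{22}$$

*where, with $O=\Omega(x,Kr)$,*

$$N=\|\nabla u\|_O+\|\sigma(u)\|_O+r^{-1}\|u\|_O+r\|g\|_O+r^{1/2}\|q\|_{\Gamma_2\cap B(x,Kr)} .$$

*The constants depend on $\lambda$ only through a lower bound for $s_0-s$.*

**Proof.** Since $\sqrt\kappa\tan\pi s<1$, we can fix $m$ so small that the coefficient in (17) is positive. In (H), we rotate the variables $x'$ and shrink the neighborhood, so that $\eta$ has Lipschitz constant at most $m$. We then extend $\psi$ and $\eta$ with the same Lipschitz constants.

By compactness, if $Kr_0$ is small, $(\Omega,\Gamma_1)$ coincides in $B(x,2Kr)$ with a model pair. We work in this pair and rescale to $r=1$. We choose $K$, depending only on the Lipschitz constant, so that there is a coordinate cylinder $Z$ with $B(x,1)\subset Z\subset B(x,K/8)$ for which $\Omega\cap Z$ has controlled Lipschitz character.

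*Step 1: a weighted estimate for the strain.* Let $\chi\in C_c^\infty(B(x,K))$ equal one on $B(x,K/2)$. Put

$$z=T(1_\Omega\,u\cdot\nabla\chi),\qquad u'=\chi u-z,\qquad f=u\otimes\nabla\chi+\nabla\chi\otimes u-2e(z).$$

Then $u'=0$ on $\Gamma_1$ and $\operatorname{div}u'=\chi\operatorname{div}u$. It follows that $\sigma(u')=\chi\sigma(u)+f$. Hence, for every $v\in\dot H^1(\Omega)$ vanishing on $\Gamma_1$,

$$a(u',v)=\int_\Omega\big(\chi g-\sigma(u)\nabla\chi\big)\cdot v-\int_{\Gamma_2}\chi q\cdot v+\int_\Omega f:e(v). \tag{23}$$

Extension by zero is bounded in $H^s$ for $s<1/2$, and $\nabla T$ is a bounded multiplier. Thus $\nabla z$ and $1_\Omega f$ have norm at most $CN$ in $H^s(\mathbb R^n)$. In particular, $[1_\Omega f]\le CN$. Since $\lambda(\operatorname{div}u)^2\le\sigma(u):\nabla u$, we also have $\|\nabla u'\|_\Omega+\|Au'\|_\Omega\le CN$.

Insert in (23) the field $v$ which Lemma 3 associates with $u'$. By (17)–(19),

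$$c\,[1_\Omega Au']^2\le CN^2+CN\,[1_\Omega Au'].$$

All terms are finite, so $[1_\Omega Au']\le CN$. As $\delta\downarrow0$, the weight $|\Phi(i\xi)|$ increases to $(1+\xi^2)^s$. Therefore

$$\|1_\Omega\,e(\chi u)\|_{L^2(\mathbb R^{n-1};H^s(\mathbb R))}\le CN .$$

On each vertical line, apply Hardy's inequality $\int|\phi(t)|^2|t-t_0|^{-2s}dt\le C\|\phi\|^2_{H^s(\mathbb R)}$ with $t_0=\psi(x')$. Since $d$ is comparable to $x_n-\psi(x')$, we obtain

$$\|d^{-s}e(u)\|_{\Omega(x,K/2)}\le CN. \tag{24}$$

*Step 2: the full gradient and the stress.* Extend $g|_O$ to a periodic function with mean zero, and solve $-\operatorname{div}\sigma(U)=g$ by

$$\hat U=|\xi|^{-2}\Big(\hat g-\frac{\lambda+1}{\lambda+2}\,\frac{\xi(\xi\cdot\hat g)}{|\xi|^2}\Big).$$

On $B(x,K)$ we have $\|U\|_{H^2}+\|\sigma(U)\|_{H^1}\le CN$, uniformly in $\lambda$. By (11), it remains to estimate $u_0=u-U$, which also satisfies (24).

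Since $\operatorname{div}\sigma(u_0)=0$ in $O$, the entries of $e(u_0)$ are biharmonic. Interior estimates on Whitney balls, together with (24), give

$$\|d^{1-s}\nabla e(u_0)\|_{\Omega\cap Z}\le CN .$$

The second derivatives of $u_0$ are linear combinations of first derivatives of $e(u_0)$. Also $\lambda\nabla\operatorname{div}u_0=-2\operatorname{div}e(u_0)$. Hence

$$|\nabla^2u_0|+|\nabla\sigma(u_0)|\le C|\nabla e(u_0)|,$$

with $C$ independent of $\lambda$. Now (11) on $\Omega\cap Z$ gives (22). □

**Theorem 5**

*Estimate (6) holds for the three models and every $0<s<s_0$, with the stated dependence on $\lambda$.*

**Proof.** For $\lambda<\infty$, Korn's inequality gives $\|u_g\|_V\le C(\|g\|_H+\|q\|_Q)$ uniformly in $\lambda$. The set $\Gamma_2$ has interior points in $\Gamma$, so $\operatorname{div}:V_0\to L^2(\Omega)$ is onto. Testing (4) with a preimage of $\lambda\operatorname{div}u_g$ gives the same bound for $\|\sigma(u_g)\|_\Omega$.

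Cover $\Gamma$ by finitely many balls and apply Theorem 4. In the interior, use the decomposition of Step 2. This proves (6) for $\lambda<\infty$.

As $\lambda\to\infty$, a subsequence of $(u_g,-\lambda\operatorname{div}u_g)$ converges weakly in $H^{1+s}\times H^s$, for any fixed $s<1/4$. The limit has zero divergence and satisfies (4), so it is the unique Stokes solution. Estimate (6) passes to the limit. □

**Lemma 6**

*For each model, each $n\ge2$ and each $s>1/4$, there are a domain satisfying (H) and data $g\in H$, $q\in Q$ with $u_g\notin H^{1+s}(\Omega)$.*

**Proof.** We use the classical corner solutions. Consider a plane sector of angle $\omega$ with one side clamped and the other free. There is a nonzero solution homogeneous of degree $\zeta$, with $0<\operatorname{Re}\zeta<1$, whenever [13, 28]

$$\kappa\sin^2(\zeta\omega)+\zeta^2\sin^2\omega=\tfrac14(\kappa+1)^2 .$$

The case $\kappa=1$ is Stokes flow. For $\omega=2\pi$, one root is $\frac14+\frac{i}{4\pi}\log\kappa$. By Hurwitz's theorem, for some $\omega<2\pi$ there is a root with $0<\operatorname{Re}\zeta<\min(s,1)$. For heat conduction, take $\zeta=\pi/(2\omega)$. The real or the imaginary part of this solution is not in $H^{1+s}$ near the vertex.

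Cut it off away from the vertex; for Stokes flow, cut off the stream function and the pressure. Then multiply by a cutoff in $x''$. The resulting loads are square integrable. Finally, choose a bounded domain satisfying (H) which agrees with the wedge, and with its boundary decomposition, on the support. □

**Remark 1.** The proof uses the smoothness of $\eta$ only to make $m$ small. Thus, for a given $s<s_0$, Theorems 4 and 5 also hold when $\eta$ has a sufficiently small Lipschitz constant. The required smallness does not depend on $\psi$.

## IV. The $L^p$ Mixed Problem for Three-Dimensional Elasticity

In this section $n=3$, $\Gamma$ is connected and $0<\lambda<\infty$. Constants may depend on $\lambda$. Given $p$ in (7), fix $s<s_0$ such that $p_s:=4/(3+2s)<p<1/(1-s)$. Then $1<p<2$, and

$$\gamma:=\frac2p-\frac32<s,\qquad \beta:=s-1+\frac1p>0. \tag{25}$$

Put $\rho(x)=\operatorname{dist}(x,\Lambda)$. The interface is a finite union of closed Lipschitz curves, and integrals over $\Lambda$ are taken with respect to arc length.

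We use the following result of Dahlberg, Kenig and Verchota [6] for $p=2$, and of Dahlberg and Kenig [5] for $1<p<2$.

**(A)** *Consider the solutions of $\operatorname{div}\sigma(U)=0$ with $(\nabla U)^*\in L^p$, $1<p\le2$, in a bounded Lipschitz domain of $\mathbb R^3$ with connected boundary. They have boundary values in $W^{1,p}$, and $U$ and $\nabla U$ have nontangential limits a.e. In this class the displacement problem is uniquely solvable for data in $W^{1,p}$. The traction problem is solvable, uniquely up to rigid motions, for data in $L^p$ orthogonal to the rigid motions. After normalizing the rigid motion, $\|(\nabla U)^*\|_{L^p}$ is bounded by a constant times the norm of the datum. For $p=2$ these are the variational solutions, and the constant depends only on $\lambda$ and the Lipschitz character.*

We record three local estimates. Let $y\in\Gamma$, and let $w$ be a variational solution with zero data in $B(y,r)$. Testing with $\chi^2w$, for a cutoff $\chi$, and using Korn's inequality gives Caccioppoli's inequality

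$$\|\nabla w\|_{\Omega(y,cr)}\le Cr^{-1}\|w\|_{\Omega(y,r)}. \tag{26}$$

Suppose in addition that $\Delta(y,r)$ lies entirely in $\Gamma_1$ or entirely in $\Gamma_2$. Apply (A) with $p=2$ in the intersections of $\Omega$ with coordinate cylinders of radius comparable to $r$, and average over the radius. With (26) and Hölder's inequality, and a smaller $c$, this gives

$$\|(\nabla w)^*_{cr}\|_{L^p(\Delta(y,cr))}\le Cr^{\gamma-1}\|w\|_{\Omega(y,r)}. \tag{27}$$

The subscript means that the supremum is restricted to points at distance less than $cr$ from the vertex of the approach region.

Finally, $|F(x)|\le Cd(x)^{-2}\|F^*\|_{L^1(\Delta(y,Cr))}$ on $\Omega(y,r)$. Integrating over vertical translates of $\Gamma$ gives $\|F\|_{L^{6/5}(\Omega(y,r))}\le Cr^{1/2}\|F^*\|_{L^1(\Delta(y,Cr))}$. By the Sobolev–Poincaré and Hölder inequalities,

$$r^{\gamma-1}\|W-c_W\|_{\Omega(y,r)}\le C\|(\nabla W)^*\|_{L^p(\Delta(y,Cr))} \tag{28}$$

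for some constant vector $c_W$. One can take $c_W=0$ if $y\in\Lambda$ and $W=0$ on $\Gamma_1$.

The next lemma controls all scales around the interface. It uses both inequalities in (25).

**Lemma 7**

*Let $q$ be bounded, and let $u\in V_0$ solve (4) with $g=0$. For $y\in\Gamma\setminus\Lambda$ put*

$$\mathcal Mu(y)=\sup_{t\ge\rho(y)}t^{-5/2}\|u\|_{\Omega(y,t)} .$$

*Then $\|\mathcal Mu\|_{L^p(\Gamma)}\le C\|q\|_{L^p(\Gamma_2)}$.*

**Proof.** Extend $q$ by zero to $\Gamma$. Fix a small $r_1$, and let $x\in\Lambda$ and $r\le r_1$. Write $u=u_1+u_2$, where $u_1\in V_0$ is the solution with load $q1_{\Delta(x,r)}$.

*Step 1: the local load.* Let $f$ be supported in $\Omega(x,r)$ with $\|f\|_H=1$. Let $z\in V_0$ solve $a(z,v)=(f,v)_H$ for all $v\in V_0$. By (10) and Korn's inequality, $\|\nabla z\|_\Omega\le Cr$. Theorem 4 with radius $Kr$, and (10) again, give

$$r^s|\nabla z|_{s,\Omega(x,Kr)}+\|\nabla z\|_{\Omega(x,Kr)}+r^{-1}\|z\|_{\Omega(x,Kr)}\le Cr .$$

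In three dimensions, traces of $H^{1+s}$ functions belong to $H^{1/2+s}(\Gamma)\subset L^{p_s'}(\Gamma)$, where $1/p_s'=1/4-s/2$. By scaling, $\|z\|_{L^{p_s'}(\Delta(x,r))}\le Cr^{1-s}$. Since $(f,u_1)_H=-\int_{\Delta(x,r)}q\cdot z$, duality yields

$$r^{\gamma-1}\|u_1\|_{\Omega(x,r)}\le Cr^{\gamma-s}\|q\|_{L^{p_s}(\Delta(x,r))}\le C\big\|(\rho/r)^{\vartheta}q\big\|_{L^p(\Delta(x,r))}. \tag{29}$$

The last step is Hölder's inequality, with a fixed $\vartheta$ such that $0<\vartheta<1/p_s-1/p=(s-\gamma)/2$. The same duality, with Theorem 5 in place of Theorem 4, gives

$$\|u\|_H\le C\|q\|_{L^p}. \tag{30}$$

*Step 2: the remaining part.* The field $u_2$ has zero data in $B(x,r)$. Let $c$ be a small fixed number, and let $\theta$ be small compared with $c$. Use successively (10), Fubini's theorem, and Theorem 4 with (26):

$$\int_{\Lambda\cap B(x,cr)}\Big(\frac{\|u_2\|_{\Omega(y,\theta r)}}{\theta r}\Big)^2\frac{dy}{\theta r}\le C\int_{\Omega(x,2cr)\cap\{d<C\theta r\}}|\nabla u_2|^2\le C\theta^{2s}r^{-2}\|u_2\|^2_{\Omega(x,r)} .$$

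The measure on the left has mass at most $C/\theta$, and $\gamma+s-(1/p-1/2)=\beta$. Hölder's inequality therefore gives

$$\int_{\Lambda\cap B(x,cr)}\big((\theta r)^{\gamma-1}\|u_2\|_{\Omega(y,\theta r)}\big)^p\frac{dy}{\theta r}\le C\theta^{\beta p}\big(r^{\gamma-1}\|u_2\|_{\Omega(x,r)}\big)^p. \tag{31}$$

*Step 3: summation over scales.* Put

$$X(r)=\int_\Lambda\big(r^{\gamma-1}\|u\|_{\Omega(x,r)}\big)^p\,\frac{dx}r .$$

Combine (29) and (31), and integrate over $x\in\Lambda$ with respect to $dx/r$. With $C$ independent of $\theta$, we obtain

$$X(\theta r)\le C\theta^{\beta p}X(r)+C_\theta\int_{\Gamma\cap\{\rho<r\}}(\rho/r)^{\vartheta p}|q|^p .$$

Fix $\theta$ so that $C\theta^{\beta p}\le1/2$. Integrate with respect to $dr/r$ over $(r',r_1)$, where $r'>0$, so that all integrals are finite. On $(\theta r_1,r_1)$, bound $X$ by (30). Absorbing the first term on the right and letting $r'\to0$ gives

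$$\int_0^{r_1}X(r)\,\frac{dr}r\le C\|q\|_{L^p}^p. \tag{32}$$

Let $\rho(y)\le t\le r_1/8$ and $4t<r<8t$. Then $\Omega(y,t)\subset\Omega(x,r)$ for every $x\in\Lambda\cap B(y,r/2)$, and this set has length at least $cr$. Since $-5/2=\gamma-1-2/p$, averaging in $x$ and $r$ shows that

$$\mathcal Mu(y)^p\le C\|u\|_H^p+C\int_0^{r_1}\!\!\int_{\Lambda\cap B(y,r)}r^{-2}\big(r^{\gamma-1}\|u\|_{\Omega(x,r)}\big)^p\,\frac{dx}r\,\frac{dr}r .$$

Integrate over $y\in\Gamma$, and use (30) and (32). □

**Theorem 8**

*For $p$ in (7), the $L^p$ mixed problem has exactly one solution, and this solution satisfies (8).*

**Proof.** *Existence.* By (A), we may subtract the solution of the displacement problem and assume $b=0$. By density, it suffices to prove (8) for the variational solution $u$ with bounded $q$. Indeed, once $(\nabla u)^*\in L^p$, Green's formula identifies the nontangential boundary values of $u$ with the variational ones, and (8) allows passage to the limit.

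Extend $-q$ to $\Gamma$ by a rigid motion on $\Gamma_1$, chosen so that the extension is orthogonal to all rigid motions. Let $U$ be the normalized solution of the traction problem with this datum. By (A), $U$ is variational and $\|(\nabla U)^*\|_{L^p}\le C\|q\|_{L^p}$.

Take a Whitney covering of $\Gamma\setminus\Lambda$ by sets $\Delta(y_j,cr_j)$, where $r_j$ is a small fixed multiple of $\rho(y_j)$. We choose it so that the sets $\Delta(y_j,Cr_j)$ have bounded overlap and each lies in $\Gamma_1$ or in $\Gamma_2$. In the first case, apply (27) to $u$. In the second, apply it to $u-U+c_U$ and use (28). In both cases,

$$\|(\nabla u)^*_{cr_j}\|_{L^p(\Delta(y_j,cr_j))}\le C\big\|\mathcal Mu+(\nabla U)^*\big\|_{L^p(\Delta(y_j,Cr_j))} .$$

It remains to consider points $x$ in the approach region of $y$ with $t=|x-y|\ge c\rho(y)$. There the interior estimate gives

$$|\nabla u(x)|\le Ct^{-5/2}\|u\|_{\Omega(y,2t)}\le C\mathcal Mu(y).$$

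Summing over $j$ and using Lemma 7, we obtain (8).

*Uniqueness.* Let $u$ have zero data and $(\nabla u)^*\in L^p$. We first show that $u$ is a variational solution near each $y\in\Gamma\setminus\Lambda$.

If $y\in\Gamma_1$, approximate $u|_\Gamma$ in $W^{1,p}$ by Lipschitz data which vanish in a fixed neighborhood of $y$. If $y\in\Gamma_2\setminus\Lambda$, approximate $\sigma(u)\nu$ in $L^p$ by bounded data which vanish in such a neighborhood and are orthogonal to the rigid motions. By (A) and (28), the corresponding variational solutions converge to $u$ in $H$, after adding rigid motions in the second case. By (26), they converge in $H^1$ near $y$.

Now let $f\in C_c^\infty(\Omega)$, and let $z\in V_0$ solve $a(z,v)=(f,v)_H$ for all $v\in V_0$. Choose a Lipschitz function $\chi$ with $\chi=0$ on $\{\rho<r\}$, $\chi=1$ on $\{\rho>2r\}$ and $|\nabla\chi|\le1/r$. For small $r$,

$$(f,u)_H=a(z,\chi u)-a(u,\chi z)=\int_{R}\big(\sigma(z):(u\otimes\nabla\chi)-\sigma(u):(z\otimes\nabla\chi)\big),$$

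where $R=\Omega\cap\{r<\rho<2r\}$.

Use Caccioppoli's inequality on balls which avoid $\Lambda$, and then (28) on balls centered on $\Lambda$. Since $p\le2$, the local estimates can be summed, and

$$\|\nabla u\|_R+r^{-1}\|u\|_R\le Cr^{-1}\|u\|_{\Omega\cap\{\rho<3r\}}\le Cr^{-\gamma}\|(\nabla u)^*\|_{L^p}.$$

By (10), (11) and Theorem 5, we have $\|\nabla z\|_R+r^{-1}\|z\|_R\le Cr^s$. Hence $|(f,u)_H|\le Cr^{s-\gamma}$, which tends to zero by (25). Thus $u=0$. □

**Remark 2.** The two inequalities in (25) are compatible exactly when $s>1/6$. An unspecified small gain of regularity would therefore not suffice for this argument. For the Poisson ratio $0.3$ we have $s_0\approx0.204$, and (7) contains the interval $[1.18,\,1.25]$.

## V. Double Convergence of $(P_{h\alpha})$ to $(P)$ when $(h,\alpha)\to(0,+\infty)$

We return to any $n\ge2$, under the assumptions of Theorem 1(iii). Put $\|v\|_\alpha^2=a_\alpha(v,v)$. By the inequalities of Korn and Poincaré, $\|v\|_V\le C\|v\|_\alpha$ for $\alpha\ge1$. We regard (5) as a penalty method in the sense of Babuška [1].

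**Lemma 9**

*With $N=\|g\|_H+\|q\|_Q$, we have*

$$\|u_{h\alpha g}-u_g\|_\alpha\le C\varepsilon N,\qquad \|u_{h\alpha g}-u_g\|_H\le C\varepsilon^2N. \tag{33}$$

**Proof.** The functional $k(v)=\ell_g(v)-a_\alpha(u_g,v)$ vanishes on $V_0$. Hence $k(v)=k(\chi v)$ for $v\in V$, where $\chi=(1-\alpha\operatorname{dist}(\cdot,\Gamma_1))_+$. Summing (10) over balls of radius comparable to $1/\alpha$ gives

$$\alpha\|\chi v\|_H+\|\chi v\|_V\le C\|v\|_\alpha .$$

The trace inequality $\|w\|_\Gamma^2\le C\|w\|_H\|w\|_V$ then gives $\|\chi v\|_\Gamma\le C\alpha^{-1/2}\|v\|_\alpha$. By Theorem 5 and (11), the $L^2$ norm of $\sigma(u_g)$ on the support of $\chi$ is at most $C\alpha^{-s}N$. Therefore

$$|k(v)|\le C\alpha^{-s}N\|v\|_\alpha,\qquad\forall v\in V. \tag{34}$$

Let $v_h$ be the Scott–Zhang interpolant [25] of an $H^{1+s}$ extension of $u_g$. Then $\|u_g-v_h\|_H+h\|u_g-v_h\|_V\le Ch^{1+s}N$. By the trace inequality,

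$$\|u_g-v_h\|_\alpha\le Ch^s(1+\alpha h)^{1/2}N. \tag{35}$$

The error $w=u_{h\alpha g}-u_g$ satisfies $a_\alpha(w,\cdot)=k$ on $V_h$. Testing with $u_{h\alpha g}-v_h$ and using (34) and (35) gives the first estimate.

Let $z$, $z_h$ and $k_z$ be the state, the discrete state and the functional corresponding to the loads $g=w$, $q=0$. Since $k(z)=0$,

$$\|w\|_H^2=a_\alpha(z,w)+k_z(w)=a_\alpha(z-z_h,w)+k(z_h-z)+k_z(w).$$

By the first estimate and (34), each term is at most $C\varepsilon^2N\|w\|_H$. □

**Theorem 10**

*The estimates (9) hold for every $M>0$.*

**Proof.** Let $S$ and $S_{h\alpha}$ be the solution operators of (4) and (5) with $b=0$ and $q=0$. They are self-adjoint in $H$ and uniformly bounded from $H$ to $V$. As in [11, 27], the optimality conditions are

$$-Mg_{op}=p_{op}=S(u_{op}-z_d),\qquad -Mg_{h\alpha}=p_{h\alpha}=S_{h\alpha}(u_{h\alpha}-z_d).$$

Subtracting them gives

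$$(M+S_{h\alpha}^2)(g_{h\alpha}-g_{op})=(S-S_{h\alpha})(u_{op}-z_d)+S_{h\alpha}(u_{op}-u_{h\alpha g_{op}}).$$

By Lemma 9, the right side is $O(\varepsilon^2)$ in $H$. Since $M+S_{h\alpha}^2\ge M$, the estimate for the controls follows. The other two follow from Lemma 9 and the identities

$$u_{h\alpha}-u_{op}=S_{h\alpha}(g_{h\alpha}-g_{op})+(u_{h\alpha g_{op}}-u_{op}),$$

$$p_{h\alpha}-p_{op}=S_{h\alpha}(u_{h\alpha}-u_{op})+(S_{h\alpha}-S)(u_{op}-z_d).\qquad\square$$

**Remark 3.** If the triangulation fits $\Omega$ and $\Gamma_1$, the interpolant in (35) can be chosen in $V_0$. Then (9) holds with $\varepsilon=h^s+\alpha^{-s}$, with no relation between $h$ and $\alpha$. Replacing $V_h$ by $V$ gives the same result for the continuous Robin control problem, with $\varepsilon=\alpha^{-s}$.

**Proof of Theorem 1.** Part (i) consists of Theorem 5 and Lemma 6. Part (ii) is Theorem 8. If $\lambda>0$, then $\kappa<3$ and $s_0>1/6$, so (7) contains $6/5$. Part (iii) is Theorem 10. □

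## Conclusions

Under hypothesis (H), the mixed problems of elasticity and Stokes flow have a Sobolev exponent which depends only on the material, however large the Lipschitz constant of the boundary. For positive Poisson ratio below $1/2$, this exponent is large enough to solve the $L^p$ mixed problem in three-dimensional domains with connected boundary. This answers the question of [22] for the Lamé system in that class of domains. For heat conduction and compressible elasticity, it also gives a rate on the diagonal of the double limit considered in [27].

The threshold $s_0$ is optimal for Stokes flow and heat conduction. For compressible elasticity we have shown only that the best threshold lies between $s_0$ and $1/4$. We have not decided the endpoint $s=s_0$ or the optimality of (7), and we have not treated the $L^p$ problem for Stokes flow.
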